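# Four Growth Rates of Decision Tree Depth for Single-Valued Decision Tables from Classes Closed under Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the depth of deterministic and nondeterministic decision trees for decision tables with $k$-valued attributes and one decision in each row. The tables come from a class that contains the complete one-column table and is closed under removal, permutation and duplication of columns, changing of decisions, and joins. For every such class and every fixed, sufficiently large bound on the nondeterministic depth, we prove that the worst-case deterministic depth of tables with $n$ columns is $\Theta(1)$, $\Theta(\log n)$, $\Theta(\log^2 n)$, or $\Theta(n)$. In the first three cases, the upper bound depends polynomially on the nondeterministic depth. The case is determined by explicit identities for the polymorphisms of the class. In particular, the quadratic bound known for total Boolean functions extends, up to a constant factor, to exactly those of these classes whose polymorphisms satisfy the identities of congruence 3-permutability. Without closure under joins, every nondecreasing growth rate between constant and linear occurs.

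## 1 Introduction

This paper concerns three parameters of a decision table: the number of its columns, the minimum depth of a deterministic decision tree for it, and the minimum depth of a nondeterministic one. We study how the second parameter depends on the other two.

A decision table is a set of tuples, called rows, each labeled with a decision. A deterministic decision tree finds the decision of an unknown row by asking for its entries one at a time. A nondeterministic decision tree is a system of true decision rules that covers all rows. Comparing the two depths amounts to asking when short rules can be turned into a short algorithm.

For a total Boolean function, rules of length $c$ give a tree of depth $c^2$. This theorem of Blum and Impagliazzo [6], Hartmanis and Hemachandra [15], and Tardos [22] is the decision tree form of $\mathrm{P}=\mathrm{NP}\cap\mathrm{coNP}$; see [8]. It fails for general tables, in which only some tuples are rows. Polynomial bounds are known for some special sets of rows, such as the symmetric group [12]. It is natural to ask which dependencies among the attributes preserve the theorem, and how badly the other dependencies break it.

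Continuing [17], Ostonov and Moshkov [18] considered classes of tables with many-valued decisions that are closed under removal, permutation and duplication of columns and changing of decisions. They found seven rough types of relationships among the three parameters, and they asked for the functions that describe these relationships. Their later papers treat tables with single decisions [19] and give criteria for boundedness and polynomial growth in the many-valued case [20]. They also show in [20] that, with many-valued decisions, complete tables already have nondeterministic depth at most 3 and unbounded deterministic depth. Our classes contain the complete tables, so we work with single decisions.

The three operations on columns in [18] are operations of relational algebra. We add one more, the join, and call the resulting classes *relational*. Their sets of rows are the relations defined by conjunctive queries over a fixed collection of constraints. Examples are the solution sets of linear systems, of 2-CNFs, and of Horn formulas.

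We classify all relational classes over every finite set of values. There are four types. In the following table, $c$ is the nondeterministic depth and $n$ is the number of columns. In each case, the dependence on $n$ is tight already for a constant $c$.

| Type | Deterministic depth | Examples of constraints |
|---|---|---|
| 1 | $O(c^2)$ | linear equations; clauses with only negative literals |
| 2 | $O(\mathrm{poly}(c)\log n)$ | clauses with two literals |
| 3 | $O(\mathrm{poly}(c)\log^2 n)$ | equalities that can be switched off |
| 4 | $O(n)$ | Horn clauses |

The types are defined by identities for polymorphisms. The identities for type 1 are those of Hagemann and Mitschke [14] for congruence 3-permutability. The closest earlier classification known to us is that of Chen, Valeriote and Yoshida [11], which concerns a different query problem, the testing of assignments to constraint satisfaction problems.

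The proofs borrow several ideas. Querying one certificate per round comes from [6,15,22]. Measuring a relation by its forks and small projections comes from [5,9]. We also use star composition as in [3], retractions in the spirit of [16], and an argument related to the essential relations of [2]. The upper bound for type 3 uses a theorem of Barto, Kozik and Willard [4], stated in Sect. 5.

Section 2 gives the definitions and Sect. 3 states the results. Upper bounds are proved in Sects. 4 and 5, and lower bounds in Sect. 6. Section 7 derives the main theorems, and Sect. 8 concludes.

## 2 Basic Definitions

### 2.1 Decision Tables and Closed Classes

Fix $k\ge2$ and let $E_k=\{0,\dots,k-1\}$. Logarithms are to base 2.

A *decision table* $T$ with $n\ge1$ columns consists of a nonempty set of rows $\Delta(T)\subseteq E_k^n$ and a decision from $\mathbb N$ for each row. Depth does not depend on the names of the attributes, so we omit them. For a set $I$ of columns, $x_I$ is the restriction of a tuple $x$ to $I$, and $V_I=\{x_I:x\in V\}$.

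**Definition 1.** A class of tables is *closed* if it is closed under removal, permutation and duplication of columns and under arbitrary changes of decisions. When the removal of a column makes rows equal, one of them is kept.

**Definition 2.** A *join* of tables $T$ and $T'$ is specified by a possibly empty set of pairs $(i,j)$ of their columns. Its rows are the concatenations $xy$, where $x\in\Delta(T)$, $y\in\Delta(T')$, and $x_i=y_j$ for all the chosen pairs. It is defined if it has at least one row, and its decisions are arbitrary. A closed class is *relational* if it is closed under joins and contains a table with one column and $k$ rows.

**Example 1.** Let $\mathcal R$ be any set of relations on $E_k$. Consider the tables whose sets of rows can be defined from $\mathcal R$ and equality by conjunction and existential quantification. They form the relational class *generated* by $\mathcal R$. Every relational class arises in this way.

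### 2.2 Deterministic and Nondeterministic Decision Trees

As in [18], $h^i(T)$ is the number of columns of $T$. The minimum depth of a deterministic decision tree that finds the decision of every row by querying its entries is denoted by $h^d(T)$.

A *rule* for $T$ is a pair $(J,b)$, where $b\in\Delta(T)_J$, such that all rows $x$ with $x_J=b$ have the same decision. The set $J$ is then a *certificate* for each of these rows. The minimum depth $h^a(T)$ of a nondeterministic decision tree for $T$ is the least $c$ such that every row has a certificate of size at most $c$.

For a nonempty closed class $\mathcal C$ and for $c\ge1$, $n\ge2$, put
$$\mathcal H_{\mathcal C}(c,n)=\max\{h^d(T):T\in\mathcal C,\ h^a(T)\le c,\ h^i(T)\le n\}.$$

### 2.3 Polymorphisms

Operations on $E_k$ act on tuples coordinatewise. A *polymorphism* of $\mathcal C$ is an operation under which $\Delta(T)$ is closed for every $T\in\mathcal C$. Projections are polymorphisms, and so are compositions of polymorphisms.

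We use the Galois theorem of [7,13]: *if $\mathcal C$ is relational, then every nonempty subset of $E_k^n$ that is closed under all polymorphisms of $\mathcal C$ is the set of rows of a table from $\mathcal C$.*

An operation $t$ is *idempotent* if $t(x,\dots,x)=x$. For an $m$-ary operation $t$ and $1\le j\le m$, write
$$t^{[j]}(x,y,z)=t(x,\dots,x,y,z,\dots,z),\qquad t^{[j]}(x,y)=t^{[j]}(x,y,x),$$
where $y$ stands in position $j$. We call $t$ a *near-unanimity* operation if $t^{[j]}(x,y)=x$ for all $j$.

### 2.4 Types of Relational Classes

**Definition 3.** Let $m\ge2$. A class satisfies the *star condition* $(S_m)$ if it has an $m$-ary polymorphism $t$ and polymorphisms $p_1,\dots,p_m$ that satisfy the identities
$$p_j(x,y,y)=x,\qquad p_j(x,x,y)=t^{[j]}(x,y).$$
It satisfies the *order condition* $(O_m)$ if it has an $m$-ary polymorphism $t$ and polymorphisms $r_1,\dots,r_m$ that satisfy the identities
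$$r_j(x,x,y,y,y)=x,\qquad r_j(x,z,x,y,z)=t^{[j]}(x,y,z).$$

All these operations are necessarily idempotent. After the arguments of $p_1$ are reversed, $(S_2)$ becomes the condition of [14] for congruence 3-permutability.

The condition $(O_m)$ implies $(S_m)$: take $p_j(a,b,c)=r_j(a,a,b,c,b)$. The condition $(S_2)$ implies $(O_2)$: take $r_1(a_1,\dots,a_5)=p_1(a_2,a_5,a_4)$ and $r_2(a_1,\dots,a_5)=p_2(a_1,a_3,a_4)$. Hence each relational class has exactly one of the following types.

**Definition 4.** A relational class has

- *type 1* if it satisfies $(S_2)$;
- *type 2* if it satisfies some $(O_m)$ but not $(S_2)$;
- *type 3* if it satisfies some $(S_m)$ but no $(O_m)$;
- *type 4* if it satisfies no $(S_m)$.

## 3 Main Results

**Theorem 1.** *Let $\mathcal C$ be a relational class over $E_k$. There is a constant $K$, depending only on $\mathcal C$, such that the following statements hold.*

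1. *For type 1, $\mathcal H_{\mathcal C}(c,n)\le k(k-1)c^2$, and $\mathcal H_{\mathcal C}(c,n)\ge c^2$ if $n\ge c^2$.*
2. *For type 2, $\mathcal H_{\mathcal C}(c,n)\le Kc^K\log n$ and $\mathcal H_{\mathcal C}(3k^3,n)=\Omega(\log n)$.*
3. *For type 3, $\mathcal H_{\mathcal C}(c,n)\le Kc^K\log^2 n$ and $\mathcal H_{\mathcal C}(3k^3,n)=\Omega(\log^2 n)$.*
4. *For type 4, $\mathcal H_{\mathcal C}(c,n)\le n$ and $\mathcal H_{\mathcal C}(3k^3,n)=\Omega(n)$.*

*The lower bounds hold already for tables with decisions 0 and 1.*

Thus, on a relational class, $h^d$ is either at most quadratic in $h^a$ or not bounded by any function of $h^a$. Also, either $h^d$ is bounded by a polynomial in $h^a$ and $\log h^i$, or it can be linear in $h^i$ while $h^a$ is constant.

**Theorem 2.** *For every $k\ge3$, all four types occur. For $k=2$, exactly the types 1, 2 and 4 occur. A relational class over $E_2$ has type 1 if it has a nonmonotone idempotent polymorphism. Otherwise, it has type 2 if it has a near-unanimity polymorphism, and type 4 if it has none.*

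The next theorem shows that the assumption on joins cannot be dropped.

**Theorem 3.** *Let $\varphi$ be a nondecreasing integer function with $1\le\varphi(n)\le n/2$ for $n\ge2$. There is a closed class $\mathcal C$ over $E_2$ such that*
$$\varphi(n)\le\mathcal H_{\mathcal C}(c,n)\le\varphi(n)+2c^2\qquad(c\ge1,\ n\ge2).$$

## 4 Upper Bound for Classes of Type 1

**Proposition 1.** *If a relational class $\mathcal C$ satisfies $(S_2)$, then $h^d(T)\le k(k-1)h^a(T)^2$ for all $T\in\mathcal C$.*

We begin with some notions and two lemmas that apply to every relational class.

A *subpower* is a nonempty set of tuples closed under all idempotent polymorphisms of $\mathcal C$. At any moment in the work of a decision tree on a row of $T\in\mathcal C$, the rows consistent with the answers form a subpower.

A *congruence* of a subpower is an equivalence relation on it that is preserved by the idempotent polymorphisms. It is *proper* if it has at least two classes. By idempotence, its classes are subpowers. The transitive closure of a reflexive and symmetric relation preserved by these operations is a congruence.

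For a subpower $V$ and sets of columns $I$ and $J$, which may overlap, let $V(I,J)$ be the bipartite graph with sides $V_I$ and $V_J$ and edges $(x_I,x_J)$, $x\in V$. Its set of edges is closed under the idempotent polymorphisms. We write $N(u)$ for the set of neighbors of a vertex $u$.

If $V(I,J)$ is disconnected, then its components define a proper congruence of $V_J$. Querying the columns $I$ replaces $V_J$ by a set $N(u)$, which lies in one class of this congruence.

Let $\Sigma$ be the set of binary operations $s(x,y)=p(x,x,y)$, where $p$ is a polymorphism with $p(x,y,y)=x$. The condition $(S_m)$ says that all the binary operations $t^{[j]}$ belong to $\Sigma$.

**Lemma 1.** *If $s\in\Sigma$ and vertices $u,v$ of $V(I,J)$ have a common neighbor, then $N(u)\subseteq N(s(u,v))$.*

*Proof.* Let $w$ be a common neighbor and let $b\in N(u)$. Applying $p$ to the edges $(u,b)$, $(u,w)$, $(v,w)$ gives the edge $(s(u,v),b)$. The argument works on both sides of the graph. ∎

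A *fork* of a subpower $P\subseteq E_k^c$ is a pair $(i,\{a,b\})$, $a\ne b$, such that some $x,y\in P$ agree in the first $i-1$ coordinates and have $x_i=a$, $y_i=b$. There are at most $c\binom k2$ forks.

**Lemma 2.** *Let $P'\subseteq P\subseteq E_k^c$ be subpowers with the same forks, and let $P'$ lie in one class of a proper congruence $\gamma$ of $P$. Then $P$ has a congruence $\eta\not\subseteq\gamma$ such that $s(x,y)\mathrel\gamma x$ for all $(x,y)\in\eta$ and $s\in\Sigma$.*

*Proof.* Let $\eta_i$ be the congruence of agreement in the first $i$ coordinates. Since $\eta_0\not\subseteq\gamma$ and $\eta_c\subseteq\gamma$, there is an $i$ with $\eta_{i-1}\not\subseteq\gamma$ and $\eta_i\subseteq\gamma$. Put $\eta=\eta_{i-1}$.

Let $(x,y)\in\eta$, and let $s\in\Sigma$ come from $p$. If $x_i=y_i$, then $x\mathrel\gamma y$, and so $s(x,y)\mathrel\gamma s(x,x)=x$. Otherwise, there are $x',y'\in P'$ with $(x',y')\in\eta$, $x'_i=x_i$, and $y'_i=y_i$. The tuples $p(x,x,y)$ and $p(x,x',y')$ agree in coordinate $i$, and both agree with $x$ in the earlier coordinates. Since $\eta_i\subseteq\gamma$ and $x'\mathrel\gamma y'$,
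$$s(x,y)=p(x,x,y)\ \mathrel\gamma\ p(x,x',y')\ \mathrel\gamma\ p(x,x',x')=x.\qquad∎$$

*Proof (of Proposition 1).* Let $t$ witness $(S_2)$, so that both $t(x,y)$ and $t(y,x)$ belong to $\Sigma$. We need two facts.

(a) *Every subpower $V$ contains a tuple $y$ such that $N(y_I)=V_J$ in every connected graph $V(I,J)$.*

By Lemma 1, $N(u)\cup N(v)\subseteq N(t(u,v))$ whenever $u$ and $v$ have a common neighbor. Having a common neighbor is transitive (compare [10]): if $u,w,v,w',v'$ is a walk, then $t(w,w')$ is adjacent to $u$ and $v'$. So in a connected graph the inclusion holds for all $u,v$ on the same side. List all tuples $y^1,y^2,\dots,y^M$ of $V$ and take $y=t(\cdots t(t(y^1,y^2),y^3)\cdots,y^M)$.

(b) *If $V(I,J)$ is disconnected, then querying $I$ removes a fork from $V_J$.*

Otherwise Lemma 2 applies and gives $x\mathrel\gamma t(x,y)\mathrel\gamma y$ for all $(x,y)\in\eta$. This contradicts $\eta\not\subseteq\gamma$.

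Put $c=h^a(T)$. While the set $V$ of consistent rows contains rows with different decisions, take $y$ as in (a) and query a certificate $I$ for $y$ with $|I|\le c$.

Consider any run. Before its last round, there are consistent rows $x,x'$ with different decisions. Let $J,J'$ be certificates for them of size at most $c$. In each round, one of these rows, say $x$, has a decision different from that of $y$. Then $y_I$ is not adjacent to $x_J$, so $V(I,J)$ is disconnected by (a). By (b), each round removes a fork from $V_J$ or from $V_{J'}$. Hence there are at most $2c\binom k2$ rounds, each with at most $c$ queries. ∎

## 5 Upper Bounds for Classes of Types 2 and 3

In this section, $\mathcal C$ is a relational class, and the implicit constants depend only on $\mathcal C$.

**Proposition 2.** *If $\mathcal C$ satisfies $(S_{m_0})$ for some $m_0$, then $\mathcal H_{\mathcal C}(c,n)=O(c^K\log^2n)$ for some constant $K$.*

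**Proposition 3.** *If $\mathcal C$ satisfies $(O_{m_0})$ for some $m_0$, then $\mathcal H_{\mathcal C}(c,n)=O(c^K\log n)$ for some constant $K$.*

Both hypotheses imply $(S_{m_0})$, which we assume from now on. We first extend Lemma 1 from common neighbors to whole components.

For binary operations, put $(s*s')(x,y)=s(x,s'(x,y))$. This product is associative, and $\Sigma$ is closed under it: if $s$ comes from $p$, then $s*s'$ comes from $p(a,b,s'(b,c))$. Let $\Sigma^\ell$ be the set of products of $\ell$ elements of $\Sigma$. These finite sets decrease with $\ell$, so they stabilize at a set $\Sigma^\infty$.

**Lemma 3.** *If $s\in\Sigma^\infty$, the graph $V(I,J)$ is connected, and $u,v$ lie on the same side, then $N(u)\subseteq N(s(u,v))$.*

*Proof.* Take a walk $u=u_0,w_1,u_1,\dots,w_L,u_L=v$ with $L\ge1$. Suppose that $L\ge2$, and let $s'\in\Sigma$. Applying $s'$ to the edge $(u,w_1)$ and the edges of the walk gives the walk
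$$s'(w_1,w_2),\ s'(u,u_2),\ \dots,\ s'(w_1,w_L),\ s'(u,v).$$
The vertices $w_1,w_2$ have the common neighbor $u_1$, so $u$ is adjacent to $s'(w_1,w_2)$ by Lemma 1. Thus $u$ and $s'(u,v)$ are joined by a walk with $2(L-1)$ edges.

Now write $s=s_1*\dots*s_L$ with $s_i\in\Sigma$. Applying $s_L(u,\cdot),\dots,s_2(u,\cdot)$ in turn to $v$ gives a vertex $v'$ that has a common neighbor with $u$. Since $s(u,v)=s_1(u,v')$, Lemma 1 completes the proof. ∎

For operations $f$ and $g$ of arities $a$ and $b$, the *star composition* $f\star g$ applies $g$ to $a$ consecutive blocks of $b$ arguments and then applies $f$ to the results. If $g$ is idempotent, then each binary operation $(f\star g)^{[j]}$ has the form $f^{[j_1]}*g^{[j_2]}$. A sufficiently high star power of the operation from $(S_{m_0})$ therefore gives an idempotent polymorphism $t$, of some arity $m\ge3$, such that
$$t^{[j]}(x,y)\in\Sigma^\infty\qquad(j=1,\dots,m).$$
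We fix $t$ and $m$ for the rest of the section. A set $I$ of columns is *small* if $1\le|I|<m$.

**Definition 5.** A subpower $B\subseteq V$ is an *ideal* of the subpower $V$ if $t^{[j]}(b,v)\in B$ for all $b\in B$, $v\in V$, and $j$.

The next lemma produces a near-unanimity operation on a retract of $V$, although $\mathcal C$ need not have a near-unanimity polymorphism. We call an operation on a set of tuples *coordinatewise* if coordinate $i$ of its value depends only on coordinate $i$ of its arguments. The dependence may be different for different $i$.

**Lemma 4.** *For every subpower $V$, there are a coordinatewise map $\rho:V\to V$ with $\rho\circ\rho=\rho$ and a coordinatewise $m$-ary near-unanimity operation $\nu$ on $W=\rho(V)$ such that every ideal $B$ of $V$ has the following properties.*

(a) *$\rho(B)\subseteq B$, and $B\cap W$ is closed under $\nu$.*

(b) *If $x\in W$, $I$ is a set of columns, and $x_{I'}\in B_{I'}$ for all small $I'\subseteq I$, then $x_I\in B_I$.*

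*Proof.* The coordinatewise maps $V\to V$ that send every ideal into itself form a finite monoid $\mathcal M$. Choose $\rho\in\mathcal M$ with an image $W$ of minimum size. After replacing $\rho$ by a power, we have $\rho\circ\rho=\rho$.

Call $\tau:W^m\to W$ *admissible* if it is coordinatewise and idempotent and, for every ideal $B$,

- $B\cap W$ is closed under $\tau$;
- $\tau^{[j]}(b,w)\in B$ for all $b\in B\cap W$, $w\in W$, and $j$.

The restriction of $\rho\circ t$ to $W$ is admissible.

Suppose that $\tau$ is admissible and $\tau^{[i]}(x,y)=x$ for all $i<j$. For $y\in W$, the map $x\mapsto\tau^{[j]}(\rho(x),y)$ belongs to $\mathcal M$ and takes values in $W$. By the minimality of $W$, the map $\pi_y=\tau^{[j]}(\cdot,y)$ is a permutation of $W$. Put $r(x,y)=\pi_y^{\,|W|!-1}(x)$. This operation is obtained from $\tau$ by composition, so it is coordinatewise and idempotent and preserves every set $B\cap W$. Also, $r(\tau^{[j]}(x,y),y)=x$. Define
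$$\tilde\tau(x_1,\dots,x_m)=r(\tau(x_1,\dots,x_m),x_j).$$
Then $\tilde\tau^{[j]}(x,y)=x$. For $i\ne j$, we have $\tilde\tau^{[i]}(x,y)=r(\tau^{[i]}(x,y),x)$. This value lies in $B$ if $x\in B\cap W$, and it equals $x$ if $i<j$. Hence $\tilde\tau$ is admissible and satisfies the near-unanimity identities in the positions $1,\dots,j$. After $m$ steps we obtain $\nu$, and (a) holds.

We now use the Baker–Pixley property [1]. If a nonempty set $Y\subseteq W$ is closed under $\nu$ and $z$ is a tuple indexed by $I$, then
$$z_{I'}\in Y_{I'}\ \text{ for all small }I'\subseteq I\quad\Longrightarrow\quad z\in Y_I.\tag{1}$$
Indeed, for $|I|\ge m$, choose distinct $i_1,\dots,i_m\in I$. By induction, there are $y^j\in Y$ that agree with $z$ on $I\setminus\{i_j\}$. Then $\nu(y^1,\dots,y^m)$ agrees with $z$ on $I$.

To prove (b), note that if $b\in B$ agrees with $x\in W$ on $I'$, then so does $\rho(b)\in B\cap W$. Apply (1) to $Y=B\cap W$. ∎

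The *signature* of a subpower $P\subseteq E_k^c$ consists of its forks and the pairs $(I,u)$ with $I$ small and $u\in P_I$. Its size $\sigma(P)$ is $O(c^{m-1})$. If $P'\subseteq P$, then the signature of $P'$ is contained in that of $P$.

**Lemma 5.** *If a subpower $P'\subseteq P$ lies in one class of a proper congruence of $P$, then $\sigma(P')<\sigma(P)$.*

*Proof.* Suppose that the signatures are equal. Enlarge the congruence to a maximal proper congruence $\gamma$, and take $\eta$ from Lemma 2.

Let $\sim$ be the image of $\eta$ in the quotient $Q=P/\gamma$. This relation is reflexive, symmetric, preserved by the idempotent polymorphisms, and different from equality. By the maximality of $\gamma$, its transitive closure is $Q\times Q$. Lemma 2 says that $s(q,q')=q$ whenever $q\sim q'$ and $s\in\Sigma$.

For $s\in\Sigma$, the map $s(q,\cdot)$ therefore sends a walk $q\sim q_1\sim\dots\sim q_L$ to the shorter walk $q=s(q,q_1)\sim\dots\sim s(q,q_L)$. It follows that $s(q,q')=q$ for all $q,q'\in Q$ and $s\in\Sigma^\infty$. Hence every class of $\gamma$ is an ideal of $P$.

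Apply Lemma 4 to $P$. The class $B$ containing $P'$ has the same small projections as $P$, so $\rho(P)\subseteq B$ by (b). But $\rho$ maps every other class into itself by (a). This contradicts the assumption that $\gamma$ is proper. ∎

If $V(I,J)$ is connected and $b\in V_J$, put
$$B(I,J,b)=\{x\in V:x_I\in N(b)\}.$$
This set is a subpower by idempotence, and it is an ideal of $V$ by Lemma 3.

For a small set $I$, a *local condition on $I$* is an intersection of sets $B(I,J,b)$ with this $I$. The intersection of no sets is $V$. A local condition is either empty or an ideal, and whether $x\in V$ belongs to it depends only on $x_I$.

**Lemma 6.** *Let $V\subseteq E_k^n$ be a subpower, $n\ge2$. For each small $I$, let $B^I$ be a local condition on $I$, and suppose that $\bigcap_IB^I=\varnothing$. Then some deterministic decision tree of depth $O(\log n)$ finds, for every $x\in V$, a set $I$ with $x\notin B^I$.*

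*Proof.* A *path decomposition* of a relational structure is a sequence of sets, called bags, such that each tuple of each relation lies in some bag and each element occupies a nonempty interval of bags. We use the following theorem of Barto, Kozik and Willard [4].

> If a finite relational structure $\mathbb B$ has a near-unanimity polymorphism, then there is a number $w$ with the following property. Whenever a finite structure $\mathbb X$ has no homomorphism to $\mathbb B$, some finite structure $\mathbb Y$ with a path decomposition into bags of size at most $w$ has a homomorphism to $\mathbb X$ but none to $\mathbb B$.

Call a nonempty subset of $E_k$ equipped with an $m$-ary near-unanimity operation a *sort*. Let the universe of $\mathbb B$ be the disjoint union of all sorts. Its relations are all nonempty subsets of products of fewer than $m$ sorts that are closed under the operations of these sorts. The operations of the sorts extend to a near-unanimity operation on the union, and any such extension is a polymorphism of $\mathbb B$. So we obtain a number $w$ depending only on $k$ and $m$.

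We may assume that all the sets $B^I$ are nonempty. Take $\rho,W,\nu$ from Lemma 4. Each set $W_{\{i\}}$, with the operation induced by $\nu$, is a sort. Consider the constraints
$$z_I\in(B^I\cap W)_I\qquad(I\text{ small})$$
on variables $z_1,\dots,z_n$. By Lemma 4(a), they form an instance $\mathbb X$ over $\mathbb B$. A solution would belong to $W$ by (1), and hence to every $B^I$. So there is no solution.

Take $\mathbb Y$ from the theorem, and let $K_1,\dots,K_L\subseteq\{1,\dots,n\}$ be the images of its bags. Put $K_0=\varnothing$, and let $G_0$ consist of the empty assignment. Let $G_j$ be the set of assignments on $K_j$ that satisfy all constraints lying inside $K_j$ and agree on $K_{j-1}\cap K_j$ with some member of $G_{j-1}$.

A member of $G_L$ could be traced back to a sequence of compatible assignments, which would define a homomorphism $\mathbb Y\to\mathbb B$. Therefore $G_L=\varnothing$. There are only $n^{O(1)}$ possible pairs $(K_j,G_j)$. By cutting out the segments between equal pairs, we may assume that $L\le n^{O(1)}$.

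Let $z=\rho(x)$. One query to $x$ gives one coordinate of $z$. Since $z_{K_0}\in G_0$ and $z_{K_L}\notin G_L$, binary search uses $O(w\log L)$ queries to find $j$ with $z_{K_{j-1}}\in G_{j-1}$ and $z_{K_j}\notin G_j$. Then $z$ violates the constraint on some $I\subseteq K_j$, which can be identified from $z_{K_j}$. Thus $\rho(x)\notin B^I$, and $x\notin B^I$ by Lemma 4(a). ∎

**Lemma 7.** *If $\mathcal C$ satisfies $(O_{m_0})$, then the tree in Lemma 6 can be chosen with depth $O(1)$.*

*Proof.* Let $t_0,r_1,\dots,r_{m_0}$ witness $(O_{m_0})$. Put $g=t_0\star t$, and let $m'$ be its arity. We claim that every local condition $B$ satisfies
$$g^{[j]}(x,y,z)\in B\qquad(x,z\in B,\ y\in V,\ 1\le j\le m').\tag{2}$$

It suffices to consider $B=B(I,J,b)$. For suitable $j_1$ and $j_2$, we have $g^{[j]}(x,y,z)=t_0^{[j_1]}(x,y',z)$, where $y'=t^{[j_2]}(x,y,z)$. The vertex $y'_I$ is adjacent to $w=t^{[j_2]}(b,y_J)$. By Lemma 3, $N(b)\subseteq N(w)$. Applying $r_{j_1}$ to the edges
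$$(x_I,b),\ (z_I,b),\ (x_I,w),\ (y'_I,w),\ (z_I,w)$$
shows that $g^{[j]}(x,y,z)_I\in N(b)$. This proves (2).

Let $B^{I_1},\dots,B^{I_M}$ be a minimal subfamily with empty intersection. For each $j$, choose $z^j\in V$ that belongs to all its members except the $j$th. Color each pair $i<j$ by the pair of words $(z^j_{I_i},z^i_{I_j})$. The number of colors depends only on $k$ and $m$. If $M$ is large enough, Ramsey's theorem gives a monochromatic set $j_1<\dots<j_{m'}$.

Put $z=g(z^{j_1},\dots,z^{j_{m'}})$. If $i$ is not one of the chosen indices, then $z\in B^{I_i}$, since all the arguments belong to this subpower. If $i=j_a$, then the arguments before position $a$ agree on $I_i$, and so do those after it. All these arguments belong to $B^{I_i}$, so $z\in B^{I_i}$ by (2). This contradicts the emptiness of the intersection.

Hence $M=O(1)$, and it suffices to query $I_1\cup\dots\cup I_M$. ∎

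*Proof (of Propositions 2 and 3).* Let $T\in\mathcal C$ have $n\ge2$ columns and $h^a(T)\le c$. We consider only rules $(J,b)$ with $|J|\le c$. There are at most $(kn+1)^c$ of them.

Let $V$ be the current set of consistent rows. A rule $(J,b)$ is *alive* if $b\in V_J$. A *conflict* is a pair of alive rules $(J,b),(J',b')$ with different decisions. Give it the weight
$$2^{\sigma(V_J)+\sigma(V_{J'})},$$
and let $\Phi$ be the total weight of the conflicts. Queries create no conflicts and increase no weights. Initially, $\Phi\le2^{O(c^{m-1}\log n)}$. Once $\Phi<1$, there are no conflicts, and all rows of $V$ have the same decision.

A set $I$ *splits* a conflict if $V(I,J)$ or $V(I,J')$ is disconnected. If $I$ does not split a conflict, then neither does any subset of $I$, because the image of a connected graph is connected.

The tree works in rounds. In the description of a round, $V$ and $\Phi$ refer to its beginning.

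*Case 1: some set $I$ with $|I|\le c$ splits conflicts of total weight at least $\Phi/2$.* Query $I$. By Lemma 5, each of these conflicts loses at least half of its weight. The total weight falls to at most $3\Phi/4$.

*Case 2: there is no such set.* Put $\delta=\frac12\bigl(k(c+1)\bigr)^{1-m}$.

For a small $I$ and $u\in V_I$, say that $(I,u)$ *hits* a conflict if $I$ does not split it and $u\notin N(b)$ in $V(I,J)$ for one of its rules $(J,b)$. The answer $x_I=u$ destroys every conflict hit by $(I,u)$. Call $(I,u)$ *light* if the conflicts it hits have total weight less than $\delta\Phi$.

For each small $I$, consider the conflicts that are neither split by $I$ nor hit by any light pair $(I,u)$. Let $B^I$ be the intersection of the sets $B(I,J,b)$ over all rules of these conflicts. It is a local condition with two properties.

(i) If $x\in V\setminus B^I$, then $(I,x_I)$ is not light, because it hits one of these conflicts.

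(ii) If $x\in B^I$, then every conflict hit by $(I,x_I)$ is also hit by a light pair $(I,u)$. Their total weight is therefore at most $k^{m-1}\delta\Phi$.

We claim that $\bigcap_IB^I=\varnothing$. Otherwise, by Lemma 4(a), this intersection contains a row $x\in W$. Let $I$ be a certificate for $x$ with $|I|\le c$. The conflicts not split by $I$ have total weight greater than $\Phi/2$.

Each of these conflicts contains a rule $(J,b)$ whose decision differs from that of $x$. Then $x_I\notin N(b)=B(I,J,b)_I$. By Lemma 4(b), there is a small $I'\subseteq I$ with $x_{I'}\notin B(I,J,b)_{I'}$. All rows of $V$ that satisfy the rule lie in $B(I,J,b)$, so none of them agrees with $x$ on $I'$. Thus $(I',x_{I'})$ hits the conflict. There are at most $(c+1)^{m-1}$ choices of $I'$, so (ii) gives
$$\Phi/2<(c+1)^{m-1}k^{m-1}\delta\Phi=\Phi/2.$$
This contradiction proves the claim.

Now use Lemma 6 or Lemma 7 to find a small $I$ such that the unknown row lies outside $B^I$, and query $I$. By (i), the total weight falls to at most $(1-\delta)\Phi$.

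Case 1 occurs $O(c^{m-1}\log n)$ times and costs at most $c$ queries each time. Case 2 occurs $O(c^{2m-2}\log n)$ times. It costs $O(\log n)$ queries each time under $(S_{m_0})$, and $O(1)$ queries under $(O_{m_0})$. Both propositions follow with $K=2m-2$. ∎

## 6 Lower Bounds

Let $\mathcal C$ be a relational class.

**Proposition 4.** *If $\mathcal C$ does not satisfy $(S_M)$, then it contains a table $T$ with decisions 0 and 1 such that*
$$h^i(T)=2k^3M,\qquad h^a(T)\le2k^3,\qquad h^d(T)\ge\lfloor M/2\rfloor.$$

**Proposition 5.** *Suppose that $\mathcal C$ does not satisfy $(O_L)$, where $L=2^\lambda$ and $\lambda\ge1$. For every positive integer $P$, it contains a table $T$ with decisions 0 and 1 such that*
$$h^i(T)\le4k^3PL,\qquad h^a(T)\le3k^3,\qquad h^d(T)\ge\min\bigl\{\sqrt P,\ \tfrac\lambda2\log P\bigr\}.$$

Both constructions use the set $F$ of ternary polymorphisms of $\mathcal C$. Let $\mathsf x,\mathsf y,\mathsf z\in F$ be the three projections. An element of $F$ is written as its list of $k^3$ values, so a variable ranging over $F$ is a block of $k^3$ columns. In the adversary arguments, a query reveals the whole block.

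For tuples $g^1,\dots,g^m$ over $F$, let $\langle g^1,\dots,g^m\rangle$ be the set of tuples $t(g^1,\dots,g^m)$, where $t$ ranges over all $m$-ary polymorphisms. Such sets, and relations defined from them by conjunction, are closed under the polymorphisms. By the Galois theorem, the nonempty ones are sets of rows of tables from $\mathcal C$.

Both tables have variables $v_1,\dots,v_M$, among others. An index $a$ is *active* in a row if $v_a=\mathsf x$. The decision is 1 if some odd index is active, and 0 otherwise.

*Proof (of Proposition 4).* Put
$$R=\langle(\mathsf x,\mathsf x),(\mathsf y,\mathsf x),(\mathsf y,\mathsf y)\rangle,\qquad Z=\{u:(\mathsf x,u)\in R\}.$$
Thus $Z$ consists of the operations $p(\mathsf x,\mathsf x,\mathsf y)$ with $p(\mathsf x,\mathsf y,\mathsf y)=\mathsf x$.

Let $e^a\in F^M$ have $\mathsf y$ in position $a$ and $\mathsf x$ elsewhere, and put $Y=\langle e^1,\dots,e^M\rangle$. Coordinate $j$ of $t(e^1,\dots,e^M)$ is $t^{[j]}(\mathsf x,\mathsf y)$. So the failure of $(S_M)$ means that $Y\cap Z^M=\varnothing$.

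The rows of $T$ are the solutions of
$$(u_1,\dots,u_M)\in Y,\qquad(v_a,u_b)\in R\quad(a\ne b).$$
Every row has an index $a$ with $u_a\notin Z$, and then no index other than $a$ is active. So $u_a$ and $v_a$ form a certificate.

For each $a$, there is a row with $u=e^a$, $v_a=\mathsf x$, and $v_b=\mathsf y$ for $b\ne a$. Its decision is $a\bmod2$. Answer $\mathsf x$ to every query about a variable $u_b$, and $\mathsf y$ to every query about a variable $v_b$. Each answer excludes at most one of these $M$ rows. Both decisions remain possible after fewer than $\lfloor M/2\rfloor$ queries. ∎

*Proof (of Proposition 5).* This time, put
$$R=\langle(\mathsf x,\mathsf x),(\mathsf x,\mathsf z),(\mathsf y,\mathsf x),(\mathsf y,\mathsf y),(\mathsf y,\mathsf z)\rangle,\qquad Z=\{u:(\mathsf x,u)\in R\}.$$
For $1\le l\le L$, define $g^l\in F^L$ by letting $g^l_j$ be $\mathsf x$, $\mathsf y$, or $\mathsf z$ according as $l<j$, $l=j$, or $l>j$. Put $Y=\langle g^1,\dots,g^L\rangle$. Coordinate $j$ of $t(g^1,\dots,g^L)$ is $t^{[j]}(\mathsf x,\mathsf y,\mathsf z)$. So the failure of $(O_L)$ means that $Y\cap Z^L=\varnothing$.

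Let $M=2P$. For each $i=1,\dots,M-1$, introduce a group of variables $u^i=(u^i_1,\dots,u^i_L)$. The rows of $T$ are defined by the conditions $u^i\in Y$ and
$$(v_a,u^i_j)\in R\quad\text{whenever $a\le i$ and $j$ is odd, or $a>i$ and $j$ is even.}$$

We first find certificates. In a given row, choose for each $i$ an index $j(i)$ with $u^i_{j(i)}\notin Z$. If $j(i)$ is odd, this value shows that no $a\le i$ is active. If $j(i)$ is even, it shows that no $a>i$ is active. Let $a$ be the least index for which $j(a)$ is even, and let $a=M$ if there is none. The chosen variables in the groups $a-1$ and $a$, where these groups exist, show that only $a$ can be active. Together with $v_a$, they form a certificate.

For the lower bound, consider the following rows. Choose $a$, and put $v_a=\mathsf x$ and $v_b=\mathsf y$ for $b\ne a$. Put $u^i=g^{l(i)}$, where $l(i)$ is any even index if $a\le i$ and any odd index if $a>i$. These tuples satisfy all the conditions, and their decision is $a\bmod2$.

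The adversary keeps a list of pairs $\{2b-1,2b\}$ of candidates for $a$. Initially it contains all $P$ pairs. For each $i$, the adversary also keeps an interval $\Lambda_i$ of candidates for $l(i)$, initially $\{1,\dots,L\}$. It answers as follows.

- To a query about $v_a$, it answers $\mathsf y$ and deletes the pair containing $a$.
- On each of the first $\lambda-1$ queries to group $i$, say about $u^i_j$, it keeps the larger of $\{l\in\Lambda_i:l<j\}$ and $\{l\in\Lambda_i:l>j\}$ and answers accordingly. This part has at least $\lfloor|\Lambda_i|/2\rfloor$ elements, so $\Lambda_i$ retains indices of both parities.
- On the $\lambda$th query to group $i$, it keeps either the listed pairs inside $\{1,\dots,i\}$ or those inside $\{i+1,\dots,M\}$, whichever are more numerous. It fixes $l(i)\in\Lambda_i$ of the corresponding parity, and answers this and all later queries to the group according to $g^{l(i)}$.

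Each surviving pair gives two rows that are consistent with all the answers and have different decisions. A step of the third kind reduces the number of pairs from $s$ to at least $(s-1)/2$. Any other step deletes at most one pair. After $q$ queries, at least $P2^{-q/\lambda}-q$ pairs therefore survive. This number is positive if $q<\sqrt P$ and $q<\frac\lambda2\log P$. ∎

## 7 Proofs of Theorems 1, 2 and 3

*Proof (of Theorem 1).* The upper bounds are Propositions 1, 3 and 2 and the trivial inequality $h^d\le h^i$.

Every relational class contains the tables with the set of rows $E_k^{c^2}$. Divide the columns into $c$ groups of size $c$, and let the decision be 1 exactly when every group contains a nonzero entry. This standard AND–OR example has $h^a\le c$ and $h^d=c^2$ (see [8]).

A class of type 2 does not satisfy $(O_2)$, because $(O_2)$ implies $(S_2)$. Apply Proposition 5 with $\lambda=1$ and $P=\lfloor n/(8k^3)\rfloor$.

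For type 3, apply Proposition 5 with $P=L=2^\lambda$, where $\lambda$ is the largest integer such that $4k^34^\lambda\le n$.

For type 4, apply Proposition 4 with $M=\lfloor n/(2k^3)\rfloor$. ∎

*Proof (of Theorem 2).* We start with two observations that hold for every $k$.

First, an $m$-ary near-unanimity polymorphism $t$ gives $(O_m)$, with $r_j(a_1,\dots,a_5)=t^{[j]}(a_1,a_4,a_2)$.

Second, a monotone operation $p$ with $p(x,y,y)=x$ is the first projection, since $p(x,0,0)\le p(x,y,z)\le p(x,k-1,k-1)$. If all idempotent polymorphisms are monotone, then $(S_m)$ therefore says that $t$ is a near-unanimity operation, which is impossible for $m=2$. Such a class has type 2 if it has a near-unanimity polymorphism, and type 4 otherwise.

It follows that the class generated by the order $\le$ has type 2, since the median is a polymorphism. The class of all tables has type 4, since its only polymorphisms are projections. A polymorphism $p$ with $p(x,y,y)=x$ and $p(x,x,y)=y$ gives $(S_2)$, with $t(x,y)=y$. Hence the class generated by the empty set of relations, which has the polymorphism $x-y+z\bmod k$, has type 1.

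Let $k=2$. By Post's classification [21], a class with a nonmonotone idempotent polymorphism has one of the polymorphisms
$$x\oplus y\oplus z,\qquad x\wedge(z\vee\neg y),\qquad x\vee(z\wedge\neg y).\tag{3}$$
They give $(S_2)$ with $t(x,y)$ equal to $y$, $x\wedge y$, and $x\vee y$, respectively. This settles the case $k=2$.

It remains to realize type 3 for $k\ge3$. Consider the class generated by
$$Q=\{(a,u,v)\in\{0,1\}\times\{1,2\}^2:\ a=1\Rightarrow u=v\}.$$
If all three arguments lie in $\{0,1\}$, put $t(x,y,z)=x\wedge y\wedge z$ and $p(x,y,z)=x\wedge(z\vee\neg y)$. On all other triples, let $p$ return its first argument, and let $t$ return the repeated value if there is one and the first argument otherwise.

These operations satisfy the identities of $(S_3)$ with $p_1=p_2=p_3=p$. They also preserve $Q$. Indeed, both preserve $\{0,1\}$ and $\{1,2\}$. The operation $t$ gives $a=1$ only if all its arguments have $a=1$. The operation $p$ gives $a=1$ only if its first argument does, and it is the first projection on $\{1,2\}$.

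Suppose that some $t',r_1,\dots,r_m$ witness $(O_m)$. Apply $r_j$ to the tuples
$$(1,1,1),\ (1,2,2),\ (0,1,1),\ (0,1,2),\ (0,2,2)$$
of $Q$. The first coordinate of the result is 1, so $t'^{[j]}(1,1,2)=t'^{[j]}(1,2,2)$. These equalities for $j=1,\dots,m$ give $t'(2,\dots,2)=t'(1,\dots,1)$, contrary to idempotence. So the class has type 3. ∎

*Proof (of Theorem 3).* For $n\ge2$, divide $n$ columns into a set $A$ of size $\varphi(n)$ and its complement $A'$. The rows of $T_n$ are the nonzero binary tuples whose ones lie entirely in $A$ or entirely in $A'$. The decision says which of the two cases holds. Any entry equal to 1 is a certificate, and answering 0 to every query shows that $h^d(T_n)\ge\varphi(n)$.

Let $\mathcal C$ be the least closed class containing all the tables $T_n$. This gives the lower bound.

Now let $T\in\mathcal C$ have $h^a(T)\le c$ and $h^i(T)\le n$. Permutation and duplication of columns change neither $h^a$ nor $h^d$. So we may assume that $\Delta(T)$ is a projection of some $\Delta(T_{n'})$.

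If a column has been removed, then $\Delta(T)$ is closed downwards. It is therefore preserved by the second operation in (3), and Proposition 1, applied to the class it generates, gives $h^d(T)\le2c^2$.

Otherwise, $n'\le n$. Query the $\varphi(n')$ columns of $A$. If some answer is 1, the row is known. If not, the remaining rows are preserved by the third operation in (3), and $2c^2$ further queries suffice by Proposition 1. ∎

## 8 Conclusions

For single-valued tables from a relational class, we have determined up to a constant factor how deterministic depth grows with the number of columns when nondeterministic depth is bounded by a fixed, sufficiently large constant. We have also determined which relational classes admit a bound in terms of nondeterministic depth alone, and shown that this bound is then quadratic.

For types 2 and 3, our exponent of $c$ depends on the class, and we do not know whether an absolute exponent is possible. We also leave open whether the type can be computed from a finite set of generating relations, and what happens for complexity measures other than depth.
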